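# A Short Proof of the Breakdown Theorem for the Halfspace Median

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the Donoho–Gasko theorem on Tukey's halfspace median. At every dataset in $\mathbf R^d$ the breakdown point is at least $1/(d+1)$. In dimension $d\ge2$, under random sampling from a centrosymmetric distribution with no atom at its center, it tends almost surely to $1/3$. An atom of mass $p$ at the center changes the limit to $(1+p)/(3+p)$.

The first bound follows from Helly's lemma in the usual way. The simplification is in the limit theorem. A second use of the same lemma replaces empirical process theory, and the matching upper bound comes from placing the contamination on one fixed hyperplane through the center. Neither general position nor absolute continuity is needed.

**AMS Subject Classification.** Primary 62F35. Secondary 62H12, 52A35.

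**Key Words and Phrases.** Halfspace depth. Tukey median. Breakdown point. Helly's theorem. Sample compression.

## 1. Introduction

Tukey (1975) measured how central a point $x$ is in a dataset $X=\{X_1,\dots,X_n\}$ in $\mathbf R^d$ by its *depth*,

$$depth(x;X)=\min_{u\ne0}\ \#\{i:\ u^TX_i\ge u^Tx\}. \tag{1.1}$$

A deepest point serves as a multivariate median. There may be many, so we let $T_*(X)$ be given by any rule that picks a point in the convex hull of the deepest points. This covers both selecting one of them and averaging them.

Datasets may contain repeated points, and $X\cup Y$ keeps all repetitions. Let $m^*(X)$ be the least $m$ for which $T_*(X\cup Y)$ is unbounded as $Y$ ranges over datasets of size $m$. The *breakdown point* is

$$\varepsilon^*(T_*,X)=\frac{m^*(X)}{n+m^*(X)}. \tag{1.2}$$

A distribution $P$ is *centrosymmetric* about $x_0$ if it is invariant under $z\mapsto 2x_0-z$.

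**Theorem.**

(a) *For every $d\ge1$ and every nonempty dataset $X$ in $\mathbf R^d$,*

$$\varepsilon^*(T_*,X)\ge\frac1{d+1}.$$

(b) *Let $d\ge2$. Let $X^{(n)}$ consist of the first $n$ terms of an i.i.d. sequence from a distribution $P$ on $\mathbf R^d$ that is centrosymmetric about $x_0$, and put $p=P(\{x_0\})$. Then*

$$\varepsilon^*(T_*,X^{(n)})\to\frac{1+p}{3+p}\quad\text{almost surely.}$$

*In particular, the limit is $1/3$ if $P$ has no atom at $x_0$.*

This contains the main result on the median in Donoho and Gasko (1987, Propositions 3.3 and 3.4). That report proves (a) in general position, up to an error of order $1/n$, which the published version (1992) removes. It states the limit $1/3$ for centrosymmetric $P$ and $d>2$, with a proof that uses absolute continuity. Part (b) shows that this statement is true exactly when $p=0$.

The earlier argument has three separate components: the centerpoint theorem, a uniform law of large numbers for halfspaces, and a construction of contamination that causes breakdown. We keep the textbook proof of the first. We then observe that the lemma behind it also does the work of the second. The third takes a few lines once the contamination is suitably placed. All the geometry is proved below. From probability we quote only Hoeffding's inequality, the Borel–Cantelli lemma and the strong law for Bernoulli trials.

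### Contents of Paper

Section 2 gives two lower bounds on depth. Section 3 relates depth to breakdown. Section 4 compares the argument with earlier ones and identifies what is borrowed. Section 5 discusses its scope. The proofs are collected in section 6.

## 2. Lower bounds on depth

Write $k^*(X)=\max_x depth(x;X)$. Both bounds in this section come from one classical fact.

**Lemma 2.1** (Helly). *If finitely many convex sets in $\mathbf R^d$ have no common point, then some $d+1$ or fewer of them have no common point.*

Applied in the space of the data, it gives the centerpoint theorem of Rado (1946).

**Proposition 2.2.** *Every dataset $X$ of size $n$ in $\mathbf R^d$ has $k^*(X)\ge n/(d+1)$.*

Applied in the space of normal vectors, it shows that the depth of a given point is attained by a halfspace determined by at most $d$ observations. For a fixed choice of those observations, the rest of the sample amounts to coin tossing.

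**Proposition 2.3.** *Let $X^{(n)}$ be an i.i.d. sample of size $n>d$ from a distribution on $\mathbf R^d$. Suppose that every closed halfspace with $x_0$ on its boundary has probability at least $\pi$. Then for every $t>0$,*

$$\mathrm{Prob}\{depth(x_0;X^{(n)})\le(n-d)(\pi-t)\}\ \le\ (n+1)^d\,e^{-2(n-d)t^2}.$$

## 3. Breakdown properties of $T_*$

The number $m^*(X)$ is finite, because $n+1$ copies of any point make it the only deepest point. We need one bound on $m^*$ from each side.

A point far from the good data owes all its depth to the contamination. This gives the lower bound.

**Lemma 3.1.** *There is a dataset $Y$ of size $m^*(X)$ with $k^*(X\cup Y)\le m^*(X)$.*

For the upper bound, we split the good data by a hyperplane and put the contamination on that hyperplane.

**Lemma 3.2.** *Suppose that each closed side of a hyperplane $H$ contains fewer than $m$ points of $X$. If $Y$ consists of $m$ copies of a point $y\in H$, then $y$ is the only deepest point of $X\cup Y$. Consequently, if $d\ge2$, then $m^*(X)\le m$.*

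Part (a) of the Theorem combines Lemma 3.1 with Proposition 2.2. For part (b), the two lemmas give

$$depth(x_0;X)\ \le\ m^*(X)\ \le\ 1+\max(N^+,N^-)\qquad(d\ge2). \tag{3.1}$$

Here $x_0$ is any point, and $N^+$ and $N^-$ count the data on the two closed sides of any one hyperplane. The left inequality uses the fact that adding data never lowers a depth. Under centrosymmetry, a suitable hyperplane makes the two ends of (3.1) agree to first order.

## 4. Comparison with earlier proofs

### 4.1. The bound $1/(d+1)$

The 1987 report bounds the maximum depth by smoothing the data and analyzing a maximizer. The route through Helly's theorem is much shorter, and De Loera, Goaoc, Meunier and Mustafa (2019) single it out as perhaps the simplest. We follow it, with Radon's (1921) proof of Lemma 2.1. Lemma 3.1 is Donoho and Gasko's observation, with a ball in place of the convex hull. We claim no new idea for part (a).

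### 4.2. The lower bound under symmetry

Donoho and Gasko quote the Glivenko–Cantelli theorem for halfspaces. Zhu, Jiao and Steinhardt (2020) pass from populations to samples by the Vapnik–Chervonenkis inequality. The usual proofs of these results require a count of the subsets cut out by halfspaces and a symmetrization argument before a tail bound can be applied (Pollard, 1984). Proposition 2.3 needs neither step. Its only geometric input is the lemma already required for part (a).

The method of Proposition 2.3 is known in learning theory as sample compression (Littlestone and Warmuth, 1986). The shortest vector in the proof is the maximum-margin normal of Vapnik (1995). Helly's theorem is used to bound the number of constraints determining an optimum in, for example, Calafiore and Campi (2005). Donoho and Gasko (1987, section 5.7) themselves note, for computational purposes, that directions determined by $d$ data points suffice. Our contribution is to use these ideas to remove empirical processes from the breakdown proof.

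### 4.3. The upper bound under symmetry

Donoho and Gasko put the contamination at an arbitrary point $y$. For each competitor $x$ they choose a hyperplane through $x$ and $x_0$, and tilt it away from $y$. Since the hyperplane varies with $x$, they need the uniform law a second time. They also use general position and two auxiliary lemmas to control boundary points. Zhu, Jiao and Steinhardt sketch this argument for the uniform distribution on a ball.

We keep the point mass and the tilt, but choose the hyperplane first and $y$ afterwards. One hyperplane then serves for all competitors. Only two binomial counts have to be estimated, and boundary points need no separate treatment.

Liu, Luo and Zuo (2016) prove the limit $1/3$ under halfspace symmetry when all hyperplanes through the center have probability zero. They credit the absolutely continuous, angularly symmetric case to Chen (1995). Following Liu, Zuo and Wang (2016), they put the contamination on a line over a specially chosen deepest point of a $(d-1)$-dimensional projection. In the plane this is a halving line, so their construction is the closest to Lemma 3.2. In higher dimensions it gives finer finite-sample information, but requires a description of the depth regions and an iterative search for the special point.

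## 5. Discussion

### 5.1. Weaker symmetry

The proof of (b) uses symmetry only to show that each closed halfspace with $x_0$ on its boundary has probability at least $(1+p)/2$. So for $d\ge2$ the limit is $1/3$ whenever these halfspaces all have probability at least $1/2$ and $P$ has no atom at $x_0$. This includes the limit theorem of Liu, Luo and Zuo.

### 5.2. On the need for the centerpoint theorem

One might hope to dispense with Proposition 2.2 as well. However, part (a), stated for all datasets, implies it.

**Lemma 5.1.** *Let $X$ be a dataset in $\mathbf R^d$ with maximum depth $k$. Regarded as a dataset in a hyperplane $L$ of $\mathbf R^{d+1}$, it has $m^*(X)\le k+1$.*

Part (a) in dimension $d+1$ therefore gives $k+1\ge n/(d+1)$. Repeating each observation $r$ times gives $rk+1\ge rn/(d+1)$, and letting $r\to\infty$ recovers Proposition 2.2.

### 5.3. Limitations

Proposition 2.3 is a one-sided bound at a single point. This suffices for breakdown, but it does not give uniform convergence of the depth function. We have also not treated the trimmed and weighted means studied by Donoho and Gasko.

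## 6. Proofs

### 6.1. Notation and Background

We write $|\cdot|$ for the Euclidean norm. A nonempty closed convex set in $\mathbf R^d$ has a unique shortest vector.

We use Hoeffding's (1963, Theorem 1) inequality in the following form. If $B$ counts the successes in $N$ independent trials, each with success probability at least $\pi$, then

$$\mathrm{Prob}\{B\le N(\pi-t)\}\le e^{-2Nt^2}\qquad(t>0). \tag{6.1}$$

### 6.2. Proofs for Section 2

**Proof of Lemma 2.1.** Take a minimal subfamily $C_1,\dots,C_r$ with no common point, and suppose $r>d+1$. For each $j$, pick a point $x_j$ lying in every $C_i$ with $i\ne j$. The vectors $(x_j,1)\in\mathbf R^{d+1}$ satisfy a nontrivial relation $\sum a_j(x_j,1)=0$. Scale it so that the positive $a_j$ sum to 1. Then

$$z=\sum_{a_j>0}a_jx_j=\sum_{a_j<0}(-a_j)x_j$$

expresses $z$ as a convex combination in two ways. For each $i$, one of the two sums omits the index $i$, and so uses only points of $C_i$. Hence $z$ lies in every $C_i$, a contradiction. ∎

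**Proof of Proposition 2.2.** Put $k=k^*(X)$. For each set $A$ of at most $k$ indices, let $C_A$ be the convex hull of $\{X_i:i\notin A\}$. Every $x$ lies in a closed halfspace holding at most $k$ observations. If $A$ is the set of their indices, then $x\notin C_A$.

So the $C_A$ have no common point, and by Lemma 2.1 some $d+1$ or fewer of them have none. The corresponding sets $A$ cover all indices, since an uncovered $i$ would make $X_i$ a common point. Thus $n\le(d+1)k$. ∎

**Proof of Proposition 2.3.** Take $x_0=0$ and put $G_i=\{w:w^TX_i\ge1\}$. For a set $I$ of indices, let $w_I$ be the shortest vector in $\bigcap_{i\in I}G_i$, with $w_I=0$ if this intersection is empty. Put $N_I=\#\{i:w_I^TX_i\le0\}$. We claim that

$$depth(0;X^{(n)})\ \ge\ \min_{\#I\le d}N_I. \tag{6.2}$$

Let $u$ attain the minimum in (1.1), and put $S=\{i:u^TX_i<0\}$, so that the depth is $n-\#S$. The sets $G_i$, $i\in S$, have a common point, namely a large multiple of $-u$. Together with the open ball $\{w:|w|<|w_S|\}$ they have none. By Lemma 2.1, some $d+1$ or fewer of these sets have none, and the ball must be among them.

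Hence there is $I\subset S$ with $\#I\le d$ such that $\bigcap_{i\in I}G_i$ contains no vector shorter than $w_S$. It does contain $w_S$, so $w_I=w_S$. Then $w_I^TX_i\ge1$ for all $i\in S$, and $N_I\le n-\#S$. This proves (6.2).

Now fix $I$ with $\#I\le d$ and condition on the $X_i$, $i\in I$. This fixes $w_I$, which is a semialgebraic, hence Borel, function of them. There are at least $n-d$ other observations. They fall in $\{z:w_I^Tz\le0\}$ independently, each with probability at least $\pi$. By (6.1),

$$\mathrm{Prob}\{N_I\le(n-d)(\pi-t)\}\le e^{-2(n-d)t^2}.$$

Sum over the at most $(n+1)^d$ choices of $I$. ∎

### 6.3. Proofs for Section 3, and the Theorem

**Proof of Lemma 3.1.** Put $R=\max_i|X_i|$, and choose $Y$ of size $m^*(X)$ with $|T_*(X\cup Y)|>R$. As balls are convex, some deepest point $x$ of $X\cup Y$ has $|x|>R$. The halfspace $\{z:x^Tz\ge x^Tx\}$ contains no $X_i$. So $k^*(X\cup Y)=depth(x;X\cup Y)\le\#Y$. ∎

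**Proof of Lemma 3.2.** Move the origin to $y$, which has depth at least $m$. Let $x\ne0$, and choose a normal $u$ to $H$ with $u^Tx\ge0$. Put $v=u+\delta x$ with $\delta>0$. Then $v^Tx>0$, so the halfspace $\{z:v^Tz\ge v^Tx\}$ contains no point of $Y$.

Each $X_i$ with $u^TX_i<0$ satisfies $u^TX_i<u^Tx$. For small $\delta$, these finitely many strict inequalities still hold with $v$ in place of $u$. Therefore

$$depth(x;X\cup Y)\le\#\{i:u^TX_i\ge0\}. \tag{6.3}$$

The right side is less than $m$. So $y$ is the only deepest point, and $T_*(X\cup Y)=y$. If $d\ge2$, then $H$ is unbounded and $y$ can be taken arbitrarily far away. ∎

**Proof of the Theorem.** (a) Write $m^*=m^*(X)$ and take $Y$ from Lemma 3.1. Proposition 2.2 gives

$$m^*\ge k^*(X\cup Y)\ge\frac{n+m^*}{d+1}.$$

(b) Put $\pi=(1+p)/2$. By symmetry, each closed side of a hyperplane $H$ through $x_0$ has probability $(1+P(H))/2\ge\pi$. So Proposition 2.3 applies, and its bound is summable in $n$ for each $t>0$. The Borel–Cantelli lemma and the left half of (3.1) give

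$$\liminf_n\ m^*(X^{(n)})/n\ge\pi\quad\text{a.s.}$$

A hyperplane through $x_0$ with a uniformly random normal contains any given $z\ne x_0$ with probability zero. By Fubini's theorem, we can therefore fix a hyperplane $H$ through $x_0$ with $P(H)=p$. The probabilities of its two closed sides are each at least $\pi$ and sum to $1+p$, so both equal $\pi$. The strong law and the right half of (3.1) give

$$\limsup_n\ m^*(X^{(n)})/n\le\pi\quad\text{a.s.}$$

By (1.2), $\varepsilon^*(T_*,X^{(n)})\to\pi/(1+\pi)=(1+p)/(3+p)$ almost surely. ∎

### 6.4. Proof for Section 5

**Proof of Lemma 5.1.** Let $Y$ be $k+1$ copies of any $y\notin L$, and let $x\ne y$. We first find a closed halfspace that has $x$ and $y$ on its boundary and holds at most $k$ points of $X$. If the line through $x$ and $y$ is parallel to $L$, take one disjoint from $L$. Otherwise the line meets $L$ at a point $x'$. Take a halfspace of $L$ attaining the depth of $x'$, and extend it parallel to the line.

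With the origin at $y$ and $u$ the inner normal of this halfspace, the argument for (6.3) gives $depth(x;X\cup Y)\le k$. Hence $T_*(X\cup Y)=y$, which can be arbitrarily far away. ∎
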